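\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oS}{\overline{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title[Optimal stationary couplings for the sine-$\beta$ process]{Optimal Stationary Couplings\\ in the Soshnikov Central Limit Theorem\\ for the Sine-$\beta$ Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every $\beta>0$ the sine-$\beta$ process is coupled with its limiting Gaussian field in a translation-invariant way, at all scales at once, and the best accuracy of such a coupling is found. If $\beta\ne2$, the $L_2$-error for a nonzero real Schwartz function dilated by $R$ has exact order $1/R$, and so does the Kolmogorov--Smirnov distance. If $\beta=2$, the frequencies below $1/u$ are matched with mean square error $\exp(-(1+o(1))u\log u)$, and the error for a rapidly decaying function holomorphic in the strip $|\im z|<\delta$ is at most $\exp(-(1+o(1))\sqrt{2\pi\delta R\log R})$. No translation-invariant coupling improves the constants in these two exponents.
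\end{abstract}

\maketitle

For $\beta>0$, the circular $\beta$-ensemble consists of $n$ points $z_1,\dots,z_n$ of the unit circle with joint density proportional to $\prod_{i<j}|z_i-z_j|^\beta$. As $n\to\infty$, the periodic configuration
\[
X_n=\{x\in\R: e^{2\pi ix/n}\in\{z_1,\dots,z_n\}\}
\]
converges in law \cite{KS} to the sine-$\beta$ process $X$, a stationary point process of intensity one. The case $\beta=2$ is the determinantal sine process. Put $\alpha=2/\beta$, and for $f\in L_1(\R)$ write $f_R=f(\,\cdot\,/R)$ and
\begin{gather*}
\oS_f=\sum_{x\in X}f(x)-\int_\R f(x)\,dx,\\
\widehat f(\xi)=\int_\R f(x)e^{-2\pi i\xi x}\,dx,\qquad
\sigma_f^2=\alpha\int_\R|\xi|\,|\widehat f(\xi)|^2\,d\xi .
\end{gather*}
If $f$ is real, smooth and compactly supported, then $\oS_{f_R}$ converges in law to $\mathcal N(0,\sigma_f^2)$ as $R\to\infty$. This is due to A.~Soshnikov \cite{Soshnikov} for $\beta=2$ and to T.~Lebl\'e \cite{Leble} and G.~Lambert \cite{Lambert} for all $\beta$.

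For $\beta=2$, A.~Bufetov \cite{Bufetov} bounded the Kolmogorov--Smirnov distance $d_{KS}$ to the limit by $C/\log R$ under Sobolev assumptions and by $C/R$ for functions holomorphic in a strip. For $\beta<2$ and $f$ in the Sobolev space $H_1$, the distance lies between $c/(R\sqrt{\log R})$ and $C/\sqrt{\log R}$. The lower bound is due to A.~Bufetov and S.~Gorbunov \cite{BG}, and the upper bound, recalled in \cite{BG}, to S.~Gorbunov.

These estimates concern one function at one scale. We ask how well the whole configuration can be approximated by a single Gaussian field, in the spirit of Koml\'os, Major and Tusn\'ady \cite{KMT}. Let $G$ be the real centred Gaussian tempered distribution with $\E|G(f)|^2=\sigma_f^2$. A \emph{stationary coupling} is a joint law of $(X,G)$ that is invariant under simultaneous translations. Its error
\[
\Delta(f)=\oS_f-G(f)
\]
is a stationary random distribution with finite second moments, and so has a tempered spectral measure $\nu$. We write
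\[
\E|\Delta(f)|^2=\int_\R|\widehat f|^2\,d\nu,\qquad \omega(u)=\nu\bigl((-1/u,1/u)\bigr).
\]
For independent $X$ and $G$ the function $\omega(u)$ has order $u^{-2}$. Below, $\|\cdot\|_2$ is the $L_2$-norm of a random variable. The positive constants $c,C$ may change from line to line. They depend only on $\beta$ and, where a test function $f$ is present, on $f$.

\begin{Theorem}\label{thm:beta}
For every $\beta>0$ there is a stationary coupling such that $d\nu\le C|\xi|^3d\xi$ on $(-1/4,1/4)$. Under this coupling $\omega(u)=O(u^{-4})$, and for every Schwartz function $f$ and every $\epsilon>0$ we have, as $R\to\infty$,
\[
\|\Delta(f_R)\|_2=O(1/R),\qquad \Delta(f_R)=O(R^{-1+\epsilon})\quad\text{almost surely}.
\]
\end{Theorem}

For $\beta\ne2$ the order $1/R$ is the best possible, and it is also the exact order of the Kolmogorov--Smirnov distance. The next theorem closes the gap left in \cite{BG}, under a stronger smoothness assumption.

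\begin{Theorem}\label{thm:KS}
Let $\beta\ne2$, and let $f\in L_1(\R)$ be real and nonzero, with $\widehat f(\xi)=O(|\xi|^{-3})$. Then for all large $R$
\[
\frac cR\le d_{KS}\bigl(\oS_{f_R},\mathcal N(0,\sigma_f^2)\bigr)\le\frac CR,
\]
and $\E|\oS_{f_R}-N|\ge c/R$ for every coupling of $X$ with a variable $N$ of law $\mathcal N(0,\sigma_f^2)$. In particular, every stationary coupling has $\omega(u)\ge cu^{-4}$ for large $u$.
\end{Theorem}

At $\beta=2$ the power law gives way to superexponential decay.

\begin{Theorem}\label{thm:sine}
Let $\beta=2$.
\begin{enumerate}
\item There is a stationary coupling with $\omega(u)\le(C/u)^u$ for all $u\ge3$.
\item If a stationary coupling satisfies $\omega(u)\le e^{-u}$ for all large $u$, then for all large $u$
\[
\omega(u)\ge\exp(-u\log u-Cu\log\log u).
\]
\end{enumerate}
Thus the minimum of $\limsup_{u\to\infty}\log\omega(u)/(u\log u)$ over all stationary couplings equals $-1$.
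\end{Theorem}

For a function holomorphic in a strip, the exponential moments of $\oS_{f_R}$ at $\beta=2$ converge exponentially fast, see \cite{Bufetov} and \cite[Theorem 1.3]{BG}. The best speed of a stationary coupling turns out to be different.

\begin{Theorem}\label{thm:holom}
Let $\beta=2$. Let $f$ be holomorphic in the strip $|\im z|<\delta$ and decay faster than any power of $|z|$ in each smaller strip. Under the coupling of Theorem~\ref{thm:sine}(1), for every $\theta<1$ we have
\[
\Delta(f_R)=O\Bigl(\exp\bigl(-\theta\sqrt{2\pi\delta R\log R}\bigr)\Bigr),\qquad R\to\infty,
\]
both in $L_2$ and almost surely. For $f(x)=1/\cosh(\pi x/2\delta)$, no stationary coupling satisfies this bound in $L_2$ with any $\theta>1$.
\end{Theorem}

The couplings also show that the counting function of $X$ differs from a Gaussian process by the increments of a stationary process. For $y,t>0$ let $\phi_t$ be the convolution of $\chi_{[0,t]}$ with the Poisson kernel $y/(\pi(x^2+y^2))$.

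\begin{Corollary}\label{cor:count}
Let $\beta,y>0$ and take a stationary coupling with $\int_{-1}^1\xi^{-2}d\nu<\infty$, such as that of Theorem~\ref{thm:beta} or of Theorem~\ref{thm:sine}(1). There is a square-integrable process $\varepsilon_t$, jointly stationary with $(X,G)$, such that for each $t>0$, almost surely,
\[
\#(X\cap[0,t])=t+G(\phi_t)+\varepsilon_t-\varepsilon_0 .
\]
\end{Corollary}

All the couplings are first built for the circular ensemble. For general $\beta$ we use the loop equation once, and then transport the Fourier modes along an Ornstein--Uhlenbeck flow whose speed depends on the frequency. For $\beta=2$ we iterate the loop equation about $u$ times and estimate the remainder by the Borodin--Okounkov--Geronimo--Case formula. This bounds the relative entropy of the first $n/u$ modes by $n(C/u)^u$. The lower bound in Theorem~\ref{thm:sine} comes from the fact that the left-hand side in Corollary~\ref{cor:count} is an integer.

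We begin with three facts about the circular ensemble. Put $p_k=\sum_iz_i^k$. Let $g_1,g_2,\dots$ be independent rotation-invariant complex Gaussian variables with $\E|g_k|^2=\alpha k$, and put $g_{-k}=\overline{g_k}$. The vector field $V_k=\sum_iz_i^{k+1}\partial/\partial z_i$ satisfies $V_kp_l=lp_{k+l}$. For $k\ne0$ and a smooth function $\Phi$ on the torus, integration by parts gives the loop equation (cf.\ \cite{Johansson98,Webb})
\begin{equation}\label{eq:loop}
\E[b_k\Phi+\alpha V_k\Phi]=0,
\end{equation}
where
\[
b_k=\sgn(k)(np_k+q_k),\qquad q_k=(\alpha-1)|k|p_k+\sum_{a+b=k,\ ab>0}p_ap_b .
\]

Next, the Jack polynomials, viewed as polynomials in $p_1,p_2,\dots$, are orthogonal both for the law of $p$ and for the law of $g$. For a partition $\lambda$ with at most $n$ rows, the ratio of the two squared norms is
\[
\prod_{(i,j)\in\lambda}\Bigl(1+\frac{1-\alpha}{n+j\alpha-i}\Bigr),
\]
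and for other partitions it is zero, see \cite[VI.10]{Macdonald} and \cite{JM}. Give $p_j$ the weight $j$. A polynomial $P$ in $p_1,p_2,\dots$ that is homogeneous of weight $k\le n/2$ therefore satisfies
\begin{equation}\label{eq:jack}
\E|P(p)|^2=\Bigl(1+(1-\alpha)\frac kn+O\Bigl(\frac{k^2}{n^2}\Bigr)\Bigr)\E|P(g)|^2 .
\end{equation}
Different weights are orthogonal by rotation invariance. For $\beta=2$ we have $\E|P(p)|^2\le\E|P(g)|^2$ for all weights, with equality up to weight $n$.

Finally, if $|c_i|\le1$, the positivity of the Fej\'er kernel gives
\begin{equation}\label{eq:fejer}
\sum_{|a|\le m}\Bigl|\sum_ic_iz_i^a\Bigr|^2\le2\sum_{|a|<2m}\Bigl(1-\frac{|a|}{2m}\Bigr)\Bigl|\sum_ic_iz_i^a\Bigr|^2\le2\sum_{|a|<2m}|p_a|^2 .
\end{equation}
Taking $c_i=z_i^l$ and using \eqref{eq:jack}, we get
\begin{equation}\label{eq:blocks}
\sum_{l\le k\le l+n}\E|p_k|^2\le Cn^2\qquad\text{for all } l\in\mathbb Z.
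\end{equation}

\begin{Proposition}\label{prop:limit}
The spectral measure of $\oS$ has uniformly bounded mass on unit intervals. If for every $n$ the circular ensemble is coupled with $g$, then there is a stationary coupling of $X$ and $G$ such that, for all Schwartz functions $f$,
\[
\int_\R|\widehat f|^2d\nu\le\limsup_{n\to\infty}\frac1{n^2}\sum_{k\ne0}|\widehat f(k/n)|^2\,\E|p_k-g_k|^2 .
\]
\end{Proposition}

\begin{proof}
Since $X_n$ and $X$ have intensity one, the convergence in law $\oS_f(X_n)\to\oS_f$ extends from continuous compactly supported $f$ to all $f\in L_1$. For Schwartz $f$, Poisson summation gives
\begin{equation}\label{eq:poisson}
\oS_f(X_n)=\frac1n\sum_{k\ne0}\widehat f(k/n)p_k .
\end{equation}
The first claim now follows from \eqref{eq:blocks} and Fatou's lemma.

Replace $z_i,g_k$ by $wz_i,w^kg_k$, where $w$ is an independent uniform point of the circle. The differences $p_k-g_k$ keep their norms and become orthogonal. Put $G_n(f)=n^{-1}\sum_{k\ne0}\widehat f(k/n)g_k$. The pair $(X_n,G_n)$ is stationary. The covariances of $G_n$ converge to those of $G$ and are bounded by a fixed Schwartz seminorm, so $G_n\to G$ in law in a weighted Sobolev space of negative order. Hence the pairs are tight. Any limit point is a stationary coupling, and Fatou's lemma gives the inequality.
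\end{proof}

Fix $m$ and put $I=\{k:0<|k|\le m\}$. Write $\partial_k$ for the Wirtinger derivative $\partial/\partial p_k$, the variables $p_k$ and $p_{-k}$ being treated as independent, and put
\[
B_k=\sgn(k)p_k-\alpha k\partial_{-k}.
\]
Gaussian integration by parts says that $\E(B_kF)(g)=0$. By a \emph{Stein identity} we mean square-integrable functions $D_k,H_{kj}$ of $z_1,\dots,z_n$ such that
\begin{equation}\label{eq:stein}
\E B_kF=\E\Bigl[D_kF+\alpha\sum_{j\in I}H_{kj}\,j\,\partial_{-j}F\Bigr],\qquad k\in I,
\end{equation}
for all smooth functions $F$ of $(p_j)_{j\in I}$. Dividing \eqref{eq:loop} by $n$ gives one such identity:
\begin{equation}\label{eq:first}
D_k=-\sgn(k)q_k/n,\qquad H_{kk}=0,\qquad H_{kj}=p_{k-j}/n\quad(j\ne k).
\end{equation}
If $m\le n/4$, then by \eqref{eq:jack}
\begin{equation}\label{eq:firstbound}
\E|D_k|^2\le C|k|^3/n^2,\qquad\E|H_{kj}|^2\le C|k-j|/n^2 .
\end{equation}

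Choose speeds $a_k=a_{-k}>0$, take $g$ independent of the ensemble, and put
\[
Y_k(t)=e^{-a_kt}p_k+\sqrt{1-e^{-2a_kt}}\,g_k,\qquad k\in I.
\]
Let $\varrho_t$ be the density of $Y(t)$ with respect to the law $\gamma$ of $(g_k)_{k\in I}$. The following estimate is a coordinatewise version of an argument of Ledoux, Nourdin and Peccati \cite{LNP}.

\begin{Proposition}\label{prop:score}
If \eqref{eq:stein} holds, then for $t>0$ and $k\in I$
\[
\E\bigl|\alpha k\,\partial_{-k}\log\varrho_t(Y(t))\bigr|^2\le e^{-2a_kt}\Bigl(\E|D_k|^2+\sum_{j\in I}\frac{\alpha|j|}{e^{2a_jt}-1}\E|H_{kj}|^2\Bigr).
\]
\end{Proposition}

\begin{proof}
Let $\Phi$ be smooth and compactly supported, and regard $F=\Phi(Y)$ as a function of $p$ for fixed $g$. Integration by parts in $g_k$ gives $\E(B_k\Phi)(Y)=e^{-a_kt}\E B_kF$. Apply \eqref{eq:stein} and integrate by parts in each $g_j$:
\[
\E(B_k\Phi)(Y)=e^{-a_kt}\,\E\Bigl[\Bigl(D_k+\sum_{j\in I}\frac{\sgn(j)H_{kj}g_j}{\sqrt{e^{2a_jt}-1}}\Bigr)\Phi(Y)\Bigr].
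\]
The left-hand side also equals $\int\alpha k(\partial_{-k}\varrho_t)\Phi\,d\gamma$. Thus $\alpha k\partial_{-k}\log\varrho_t(Y)$ is $e^{-a_kt}$ times the conditional expectation, given $Y$, of the expression in round brackets. The terms of that expression are orthogonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
Take $m=[n/4]$, the identity \eqref{eq:first} and the speeds $a_k=|k|^{7/4}$. As in \cite{OV,KM}, we use the flow
\[
\frac{d}{dt}\widetilde Y_k=-a_k\alpha|k|\,\partial_{-k}\log\varrho_t(\widetilde Y).
\]
Since $p$ is bounded, the right-hand side is Lipschitz in $\widetilde Y$, uniformly for $t$ in compact subsets of $(0,\infty)$. The continuity equation of the flow is the Fokker--Planck equation of $Y(t)$. So, if the flow starts from $Y(t_0)$ at time $t_0>0$, then $\widetilde Y(t)$ has the law of $Y(t)$ for all $t\ge t_0$.

For $l=1,2$ and all $t>0$, comparison with an integral gives
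\[
\sum_{j\ge1}\frac{j^l}{e^{2tj^{7/4}}-1}\le Ct^{-4(l+1)/7};
\]
here we use $7/4<2$. By Proposition~\ref{prop:score} and \eqref{eq:firstbound},
\[
\Bigl\|\frac d{dt}\widetilde Y_k\Bigr\|_2\le C\,\frac{|k|^{3/2}}n\,a_ke^{-a_kt}\bigl(1+(a_kt)^{-6/7}\bigr).
\]
The integral of the right-hand side over $(0,\infty)$ is $C|k|^{3/2}/n$. A limit point of the laws of $(\widetilde Y(t_0),\widetilde Y(1/t_0))$ as $t_0\to0$ is therefore a coupling of $(p_k)_{k\in I}$ and $(g_k)_{k\in I}$ with
\[
\E|p_k-g_k|^2\le C|k|^3/n^2\qquad\text{for all }k\in I.
\]
Sample $z_1,\dots,z_n$ conditionally on these $p_k$, and sample the other $g_k$ independently. Proposition~\ref{prop:limit} gives $d\nu\le C|\xi|^3d\xi$ on $(-1/4,1/4)$. As $\nu$ is tempered,
\[
\|\Delta(f_R)\|_2^2=R^2\int|\widehat f(R\xi)|^2d\nu=O(R^{-2}).
\]
Finally, differentiation in $R$ gives
\begin{equation}\label{eq:sup}
\sup_{R_1\le R\le R_2}|\Delta(f_R)|\le|\Delta(f_{R_1})|+\int_{R_1}^{R_2}\bigl|\Delta((xf')_R)\bigr|\frac{dR}R .
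\end{equation}
The almost sure bound follows from \eqref{eq:sup} on dyadic intervals and the Borel--Cantelli lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:KS}]
Keep $m=[n/4]$ and put
\[
c_k=n^{-1}R\widehat f(Rk/n),\qquad Z=\sum_{k\in I}c_kp_k,\qquad s^2=\alpha\sum_{k\in I}|k||c_k|^2 .
\]
The estimates below hold for $n\ge n_0(R)$, with constants independent of $R$. Formula \eqref{eq:poisson} holds almost surely for $f_R$. Together with \eqref{eq:blocks} and \eqref{eq:jack} it gives
\begin{equation}\label{eq:trunc}
\|\oS_{f_R}(X_n)-Z\|_2=O(R^{-2}),\qquad s^2=\sigma_f^2+O(R^{-4}),
\end{equation}
and
\[
s^2-\E Z^2=\frac{c_0}R+O(R^{-2}),\qquad c_0=\alpha(\alpha-1)\int\xi^2|\widehat f|^2d\xi\ne0 .
\]
Applying \eqref{eq:jack} to the square of $\sum_{0<k\le m}c_kp_k$, we also get $\E Z^4\le C$.

Put $F=\varphi(Z)$ in \eqref{eq:stein} and \eqref{eq:first}, multiply by $\sgn(k)c_k$ and sum over $k$. The result is
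\begin{equation}\label{eq:onedim}
\E[Z\varphi(Z)-s^2\varphi'(Z)]=\E[D\varphi(Z)+\Gamma\varphi'(Z)],
\end{equation}
where
\[
D=-\frac1n\sum_kc_kq_k,\qquad\Gamma=\frac\alpha n\sum_{j\ne k}\sgn(k)\,j\,c_kc_{-j}\,p_{k-j}.
\]
Both variables are centred. By \eqref{eq:jack} and orthogonality, the upper limits of $\E|D|^2$ and $\E|\Gamma|^2$ as $n\to\infty$ are at most
\[
CR^{-2}\int|\xi|^3|\widehat f|^2d\xi\qquad\text{and}\qquad CR^{-2}\int|\xi|\bigl(|\widehat f|*|\xi\widehat f|\bigr)^2d\xi .
\]
Both integrals are finite.

For a smooth test function bounded by $1$, the solution $\varphi$ of Stein's equation satisfies $|\varphi|+|\varphi'|\le C$, see \cite[Lemma 2.4]{CGS}. Hence $d_{KS}(Z,\mathcal N(0,s^2))\le C/R$. By \eqref{eq:trunc} and Chebyshev's inequality, passing to $\oS_{f_R}(X_n)$ and $\sigma_f$ costs $O(R^{-4/3})$. Letting $n\to\infty$ proves the upper bound.

Now \eqref{eq:onedim} with $\varphi(x)=x$ gives $\E DZ=\E Z^2-s^2$. With $\varphi(x)=e^{itx}$ it shows that $\chi(t)=\E e^{itZ}$ satisfies
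\[
\chi'(t)+ts^2\chi(t)=i\,\E[(D+it\Gamma)e^{itZ}]=t(s^2-\E Z^2)+O(t^2/R).
\]
Solve this equation, use \eqref{eq:trunc} and let $n\to\infty$. For $0\le t\le1$ we obtain
\[
\E\exp(it\oS_{f_R})-\exp(-\sigma_f^2t^2/2)=\frac{c_0t^2+O(t^3)}{2R}+O(R^{-2}).
\]
Integrate the real part against a fixed smooth nonnegative bump supported at sufficiently small $t>0$. This gives a Schwartz function $\varphi$, independent of $R$, with
\[
|\E\varphi(\oS_{f_R})-\E\varphi(N)|\ge c/R
\]
for large $R$. The left-hand side is at most $\|\varphi'\|_{L_1}d_{KS}$, and also at most $\|\varphi'\|_{L_\infty}\E|\oS_{f_R}-N|$. Both lower bounds follow. Choosing $f$ with $|\widehat f|\le\chi_{(-1,1)}$, we get $c^2R^{-2}\le R^2\omega(R)$.
\end{proof}

We turn to $\beta=2$, so that $\alpha=1$. In Propositions~\ref{prop:transfer}--\ref{prop:entropy}, the integers $u\ge3$ and $m\ge1$ satisfy $um\le n$. Call an index $k$ \emph{low} if $k\in I$, and \emph{high} if $|k|>m$.

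Consider polynomials in the independent variables $p_k$, $k\ne0$. The operators
\[
x_k=p_k-|k|\partial_{-k}=\sgn(k)B_k
\]
commute with each other, and $[\partial_k,x_l]=\delta_{kl}$. The Hermite polynomials $x^\mu=\prod_kx_k^{\mu_k}1$ form a basis, on which $x_k$ and $\partial_k$ act as multiplication and differentiation act on monomials. They are orthogonal for the Gaussian law, with squared norms $\prod|k|^{\mu_k}\mu_k!$. We use the larger Hilbert norm in which they remain orthogonal and
\[
\|x^\mu\|^2=\prod_kv_k^{\mu_k}\mu_k!,\qquad v_k=\max(|k|,m).
\]
In this norm the adjoint of $x_k$ is $v_k\partial_k$.

The \emph{weights} of a monomial with exponent $\mu$ are $w_\pm=\sum_{\pm k>0}|k|\mu_k$. Let $\cQ$ be the span of those $x^\mu$ that have $w_\pm\le um$ and at most $u$ low factors. For these, $\sum v_k\mu_k\le3um$ and $\sum\mu_k\le3u$. Consequently, for $Q\in\cQ$,
\begin{equation}\label{eq:annih}
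\sum_kv_k^2\|\partial_kQ\|^2\le3um\|Q\|^2,\qquad\sum_kv_k\|\partial_kQ\|^2\le3u\|Q\|^2 .
\end{equation}
By duality, the first inequality gives
\begin{equation}\label{eq:creat}
\Bigl\|\sum_kx_kP_k\Bigr\|^2\le3um\sum_k\|P_k\|^2\qquad\text{whenever }\sum_kx_kP_k\in\cQ .
\end{equation}

The square $|Q|^2$ may have weights up to $2n$, which is twice the range in which the moments of $p$ and $g$ agree. The next proposition covers this range with a constant that does not depend on $n$.

\begin{Proposition}\label{prop:transfer}
For $Q\in\cQ$ we have $\E|Q(p)|^2\le C^u\|Q\|^2$.
\end{Proposition}

\begin{proof}
For a finitely supported sequence $(t_k)_{k\ne0}$ put $\mathring f(z)=-\sum\sgn(k)t_kz^k$. The Borodin--Okounkov--Geronimo--Case formula \cite{BO,GC} states that
\[
\E e^{\sum t_kp_k}=\E e^{\sum t_kg_k}\cdot\det\Bigl(\delta_{ij}-\sum_{l\ge1}(e^{\mathring f})_{i+l}(e^{-\mathring f})_{-j-l}\Bigr)_{i,j\ge n},
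\]
where the subscripts on $e^{\pm\mathring f}$ denote Fourier coefficients. All monomials in $t$ that occur in $(e^{\mathring f})_N$ have $w_+\ge N$. Modulo monomials with $w_+>2n$, only the trace term of the Fredholm expansion survives, and the determinant equals
\[
1-\sum_N(n-|N-2n|)_+\,(e^{\mathring f})_N(e^{-\mathring f})_{-N}=1-\iint\mathcal F(z,w)\,e^{\sum t_k\zeta_k}.
\]
Here $z,w$ run over the unit circle with normalized Lebesgue measure, and
\[
\zeta_k=\sgn(k)(w^k-z^k),\qquad
\mathcal F(z,w)=\sum_N(n-|N-2n|)_+(w/z)^N .
\]
Note that $|\mathcal F|=|z^n-w^n|^2/|z-w|^2\le4|z-w|^{-2}$. Comparing Taylor coefficients, we find that every polynomial $P$ with $w_+\le2n$ satisfies
\[
\E P(p)=\E P(g)-\iint\mathcal F(z,w)\,\E P(g+\zeta).
\]

Take $P=|Q|^2$. Since $\overline{\zeta_{-k}}=-\zeta_k$, we have $P(g+\zeta)=Q(g+\zeta)\overline{Q(g-\zeta)}$. Each factor is a Laurent polynomial in $z$ of degree at most $n$, whereas $\mathcal F$ picks out only powers $z^N$ with $N>n$. We may therefore subtract $Q(g)$ from $Q(g\pm\zeta)$ in both factors without changing the integral. With $\partial_\zeta=\sum_{0<|k|\le um}\zeta_k\partial_k$, this gives
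\[
\E|Q(p)|^2\le\|Q\|^2+4\iint\frac{\|(e^{\partial_\zeta}-1)Q\|\,\|(e^{-\partial_\zeta}-1)Q\|}{|z-w|^2}.
\]
As $\sum_{0<|k|\le um}|\zeta_k|^2/v_k\le8u$, the norm of $\partial_\zeta$ on $\cQ$ is at most $5u$ by \eqref{eq:annih}. Hence $\|(e^{\pm\partial_\zeta}-1)Q\|\le e^{5u}\|\partial_\zeta Q\|$. Finally, $\iint\zeta_k\overline{\zeta_l}\,|z-w|^{-2}=|k|\delta_{kl}$, so that
\[
\iint\frac{\|\partial_\zeta Q\|^2}{|z-w|^2}=\sum_k|k|\,\|\partial_kQ\|^2\le3u\|Q\|^2 .\qedhere
\]
\end{proof}

\begin{Proposition}\label{prop:main}
There is a Stein identity such that, for every $k\in I$,
\[
\E|D_k|^2\le m(C/u)^u,\qquad\sum_{j\in I}\E|H_{kj}|^2\le(C/u)^u .
\]
\end{Proposition}

\begin{proof}
A \emph{field} is a finitely supported sequence $h=(h_j)_{j\ne0}$ of polynomials. Put $h_0=0$ and $\|h\|^2=\sum\|h_j\|^2$. For a smooth function $F$ of the low variables put
\[
\cE(h)=\E\sum_jB_j(h_jF),
\]
the expectation being taken in the circular ensemble. We shall replace a given field by smaller and smaller ones, chosen independently of $F$, without changing $\cE$.

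\emph{Admissible fields.} The high components of $h$ enter $\cE(h)$ only through $\mathsf dh=\sum_{j\text{ high}}B_jh_j$. We have
\[
\mathsf d^*\psi=(j\partial_j\psi)_{j\text{ high}},\qquad L:=\mathsf d\mathsf d^*=\sum_{j\text{ high}}|j|x_j\partial_j .
\]
The operator $L$ is diagonal and is invertible on the range of $\mathsf d$. Call $h$ \emph{admissible} if its high part has the form $\mathsf d^*\psi$. The orthogonal projection $\Pi$ onto admissible fields keeps the low part and replaces the high part by $\mathsf d^*L^{-1}\mathsf dh$. Thus $\cE(\Pi h)=\cE(h)$.

For $1\le i\le u$, let $\cH_i$ be the finite-dimensional space of fields such that every $x_jh_j$ has weights at most $im$ and every $h_j$ has degree less than $i$ in the low variables. It is invariant under $\Pi$. For $h\in\cH_i$, all $h_j$ and all $x_jh_j$ lie in $\cQ$.

\emph{The loop equation.} For $\Phi=h_jF$ and all large $N$, equation \eqref{eq:loop} can be written as
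\[
\E\Bigl[nB_j\Phi+\sum_{a+b=j,\ 0<|a|,|b|\le N}B_a(p_b\Phi)\Bigr]=0,
\]
because the products $\sgn(a)p_ap_b$ with $ab<0$ cancel in pairs. Summing over $j$, we get $\cE(nh+Mh)=0$, where
\[
(Mh)_a=\sum_b\bigl(x_b+|b|\partial_{-b}\bigr)h_{a+b},\qquad0<|a|,|b|\le N .
\]
Let $M_1h$ consist of the terms $x_bh_{a+b}$ in which $a$ or $b$ is low, and of the terms $|b|\partial_{-b}h_{a+b}$ in which $b$ or $a+b$ is low.

Suppose that $h$ is admissible, with high part $\mathsf d^*\psi$. The remaining terms of the first kind contribute $\E[F\sum_{a,b\text{ high}}\sgn(a)x_ax_bh_{a+b}]$ to $\cE(Mh)$. The remaining terms of the second kind form the field whose $a$-th component is $\sum|c|\,j\,\partial_c\partial_j\psi$, summed over high $c,j$ with $c+j=a$. In both sums, pairs of indices with opposite signs cancel. Consequently $\cE(Mh)=\cE(M_1h)+\E[F\,W\psi]$, where
\[
W=\sum_{a,b\text{ high},\ ab>0}\bigl(|a+b|\,x_ax_b\partial_{a+b}+ab\,x_{a+b}\partial_a\partial_b\bigr).
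\]
Let $M_0h$ be the admissible field with zero low part and high part $\mathsf d^*L^{-1}W\psi$. We have shown that, for admissible $h$,
\begin{equation}\label{eq:step}
\cE\bigl((n+M_0)h\bigr)=-\cE(\Pi M_1h).
\end{equation}

\emph{The norm of $M_0$.} If the sum defining $W$ is taken over all $a,b>0$, the result is the cut-and-join operator on symmetric functions, with the $x_a$ as power sums. It multiplies the Schur function $s_\lambda$ by $2\sum_{(i,j)\in\lambda}(j-i)$, see \cite{Goulden}. Its norm in weight $K$ is therefore at most $K^2$.

On polynomials in the high positive variables our norm is the usual norm of symmetric functions, and the positive half of $W$ is the compression of the cut-and-join operator to these polynomials. The same holds for the negative half, and the low variables are untouched. Thus $W$ preserves the weights $K_\pm$ of the high variables, and for given $K_\pm\le im$ it has norm at most $K_+^2+K_-^2\le im(K_++K_-)$. Since $L=K_++K_-$ there, the operator $M_0$ preserves the admissible fields of $\cH_i$, and on them
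\[
\|M_0h\|^2=\langle L^{-1}W\psi,W\psi\rangle\le(im)^2\langle L\psi,\psi\rangle\le(im)^2\|h\|^2 .
\]

\emph{The norm of $M_1$.} Let $h\in\cH_i$ with $i<u$. A term of the first kind replaces the factor $x_{a+b}$ in $x_{a+b}h_{a+b}$ by $x_ax_b$. This raises each weight by at most $\min(|a|,|b|)\le m$. A term of the second kind merges two factors and raises no weight. Hence $M_1h\in\cH_{i+1}$.

Each $h_j$ occurs in at most $4m$ terms of the first kind. By \eqref{eq:creat}, these terms form a field of squared norm at most $12um^2\|h\|^2$. Each component of $M_1h$ contains at most $4m$ terms of the second kind. By the Cauchy--Schwarz inequality and \eqref{eq:annih}, these terms obey the same bound. Thus
\[
\|M_1h\|\le7m\sqrt u\,\|h\|.
\]

\emph{Iteration.} Let $h^{(1)}\in\cH_1$ have $k$-th component $1$ and all other components zero. For $1\le i<u$ put
\[
h^{(i+1)}=-\Pi M_1(n+M_0)^{-1}h^{(i)}\in\cH_{i+1}.
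\]
The inverse exists and has norm at most $1/((u-i)m)$. By \eqref{eq:step}, the field $h=h^{(u)}$ satisfies $\cE(h)=\E B_kF$, and
\[
\|h\|\le\frac{(7\sqrt u)^{u-1}}{(u-1)!}\le(C/u)^{u/2}.
\]
This is \eqref{eq:stein} with $D_k=\sum_jB_jh_j$ and $H_{kj}=-h_j$. The stated bounds follow from \eqref{eq:creat} and Proposition~\ref{prop:transfer}.
\end{proof}

The bound in Proposition~\ref{prop:score} is not integrable at $t=0$. For very small times we need a second Stein identity, in which $H$ is arbitrarily small at the cost of a large $D$.

\begin{Proposition}\label{prop:rough}
For every $\eta\in(0,1]$ there is a Stein identity with
\[
\sum_{k\in I}\E|D_k|^2\le Cm^2\eta^{-4},\qquad\sum_{k,j\in I}\E|H_{kj}|^2\le3n\eta .
\]
\end{Proposition}

\begin{proof}
Put $e(z)=(z^j)_{j\in I}$ and
\[
T=(p_{j-a}/n)_{j,a\in I}=\frac1n\sum_ie(z_i)e(z_i)^*,\qquad U=(T+\eta)^{-1}.
\]
Apply \eqref{eq:loop} with index $j$ to $\Phi=U_{kj}F$ and sum over $j\in I$. Since $UT=1-\eta U$, we obtain \eqref{eq:stein} with
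\[
H=-\eta U,\qquad D_k=\sgn(k)p_k-\frac1n(Ub)_k-\frac1n\sum_jV_jU_{kj}.
\]

We have $\sum|H_{kj}|^2\le\eta\tr T^{-1}$. To estimate the trace, let $\ell_1,\dots,\ell_n$ be the Lagrange interpolation polynomials with nodes $z_1,\dots,z_n$, and put $d(z)=(n-2m)^{-1}\sum_{0\le l<n-2m}z^l$. For $|w|=1$, interpolation of the polynomials $z^{j+m}d(z/w)$ at the point $w$ gives
\[
e(w)=\sum_i\lambda_ie(z_i),\qquad\lambda_i=(z_i/w)^m\,d(z_i/w)\,\ell_i(w).
\]
Hence $e(w)^*(nT)^{-1}e(w)\le\sum|\lambda_i|^2$. Multiplying the density of the ensemble by $|\ell_i(w)|^2$ replaces $z_i$ in it by $w$. Therefore $\E|\lambda_i|^2=\int|d|^2=1/(n-2m)$. Averaging over $w$, we get $\E\tr T^{-1}\le n^2/(n-2m)\le3n$.

The first two terms of $D$ contribute at most $Cm^2\eta^{-2}$, by \eqref{eq:jack} and $\|U\|\le1/\eta$. For the third, $V_jU=-U(V_jT)U$ gives $\sum_jV_jU_{kj}=-(Ur)_k$, where
\[
r_a=\frac1n\sum_iz_i^a\sum_{l,j\in I}(a-l)z_i^{-l}U_{lj}z_i^j=\frac1n\sum_iz_i^a(ac_i-c_i').
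\]
Here $c_i,c_i'$ do not depend on $a$, and $|c_i|\le2m/\eta$, $|c_i'|\le2m^2/\eta$. By \eqref{eq:fejer}, $\E\sum|r_a|^2\le Cm^4\eta^{-2}$. So the third term contributes at most $Cm^2\eta^{-4}$.
\end{proof}

\begin{Proposition}\label{prop:entropy}
The relative entropy $\Ent_m$ of the law of $(p_1,\dots,p_m)$ with respect to the law of $(g_1,\dots,g_m)$ is at most $n(C/u)^u$.
\end{Proposition}

\begin{proof}
Take $a_k=|k|$ and put $\Ent(t)=\int\varrho_t\log\varrho_t\,d\gamma$. De Bruijn's identity and Proposition~\ref{prop:score} give, for any Stein identity,
\begin{align*}
-\Ent'(t)&=\sum_{k\in I}\E|k\partial_{-k}\log\varrho_t(Y(t))|^2\\
&\le\sum_{k\in I}e^{-2|k|t}\Bigl(\E|D_k|^2+\frac1{2t}\sum_{j\in I}\E|H_{kj}|^2\Bigr).
\end{align*}
Put $t_0=u^{-5u}/m$ and $t_1=u^u/m$.

For $t\le t_0$ use Proposition~\ref{prop:rough} with $\eta=(mt)^{1/5}$. It gives $-\Ent'(t)\le Cmn(mt)^{-4/5}$, whose integral over $(0,t_0)$ is at most $Cnu^{-u}$.

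For $t_0\le t\le t_1$ use Proposition~\ref{prop:main} and the inequality $\sum_{k\in I}e^{-2|k|t}\le\min(2m,1/t)$. They give $-\Ent'(t)\le3m(C/u)^u/t$, whose integral is $18m(C/u)^uu\log u$.

Finally, the convexity of entropy and the equality $\E|p_k|^2=k$ give
\[
\Ent(t_1)\le-\sum_{k=1}^m\log(1-e^{-2kt_1})\le1/t_1=mu^{-u}.
\]
By lower semicontinuity, $\Ent_m\le\liminf_{t\to0}\Ent(t)$, which is at most the sum of the three bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sine}(1)]
We use the triangular construction from Talagrand's proof of his transportation inequality \cite{Talagrand}. For $k=1,\dots,[n/3]$ in turn, given the previous pairs, sample $(p_k,g_k)$ from the optimal quadratic coupling of the conditional law of $p_k$ given $p_1,\dots,p_{k-1}$ with the Gaussian law of $g_k$. Then the $p_k$ have the correct joint law, and the $g_k$ are independent. Complete the coupling as in the proof of Theorem~\ref{thm:beta}.

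By Talagrand's inequality, the cost at step $k$ is at most $k$ times the relative entropy of the conditional law. The chain rule for entropy gives, for all $m\le n/3$ at once,
\[
\sum_{k=1}^m\frac{\E|p_k-g_k|^2}k\le\Ent_m .
\]
For an integer $u\ge3$ take $m=[n/u]$. Propositions~\ref{prop:limit} and~\ref{prop:entropy} give $\omega(u)\le(C/u)^u$. Since $\omega$ is monotone, the bound extends to real $u$ with a larger $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Here $\beta$ is arbitrary. Extend $\oS$, $G$ and $\Delta$ by continuity to all $\widehat f$ that are square-integrable for the respective spectral measures. Define the function $s$ and the stationary process $e_t$ by
\[
\widehat s(\xi)=\frac{e^{-2\pi y|\xi|}-1}{2\pi i\xi},\qquad e_t=\Delta(f)\quad\text{for}\quad\widehat f(\xi)=\frac{e^{-2\pi y|\xi|-2\pi it\xi}}{2\pi i\xi}.
\]
The variable $\oS_s$ is defined by Proposition~\ref{prop:limit}, and $e_t$ by the assumption on $\nu$. Comparing Fourier transforms, we find
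\[
\chi_{[0,t]}=\phi_t+s(\,\cdot-t)-s,\qquad\oS_{\phi_t}=G(\phi_t)+e_0-e_t .
\]
The corollary follows with $\varepsilon_t=\oS_{s(\,\cdot-t)}-e_t$.
\end{proof}

The lower bound in Theorem~\ref{thm:sine} needs one exact formula.

\begin{Proposition}\label{prop:blaschke}
Let $\beta=2$ and $0<a<1$, and let $P$ be a polynomial with $P(0)=0$. For every integer $r\ge0$,
\[
\E\Bigl[\prod_{j=1}^n\frac{a-z_j}{1-az_j}\Bigl(\sum_{j=1}^nP(\overline{z_j})\Bigr)^r\Bigr]=\sum_{N\ge0}a^{|N-n|}\,[w^N]\bigl(P(a)-P(w)\bigr)^r,
\]
where $[w^N]$ denotes the coefficient of $w^N$.
\end{Proposition}

\begin{proof}
The hook Schur functions have the generating series \cite[I.3]{Macdonald}
\[
\prod_j\frac{1-wz_j}{1-az_j}=1+(a-w)\sum_{i,l\ge0}a^i(-w)^ls_{(i+1,1^l)}(z).
\]
Put $\Phi=e^{\tau P}$, and consider the specialization in which the complete symmetric functions have generating series $\Phi$. It turns the left-hand side into $A(w)=\Phi(a)/\Phi(w)$.

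By Cauchy's identity and orthonormality, $\E[s_\lambda(z)\prod\Phi(\overline{z_j})]$ is the specialized value of $s_\lambda$ if $\lambda$ has at most $n$ rows, and is zero otherwise. So only the terms with $l<n$ survive, and
\[
\E\prod_j\frac{1-wz_j}{1-az_j}\Phi(\overline{z_j})=A(a)+(w-a)\Bigl[\frac{A(w)-A(a)}{w-a}\Bigr]_{<n},
\]
where the bracket denotes the Taylor polynomial in $w$ of degree less than $n$. The right-hand side is linear in $A$. It sends $w^N$ to $w^N$ if $N\le n$, and to $w^na^{N-n}$ if $N>n$. Set $w=1/a$, multiply by $a^n$ and compare the coefficients of $\tau^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sine}(2)]
For large $u$ put $y=u^4$ and $r=\lceil u+u/\log u\rceil$. Choose a smooth probability density $\kappa$ that is symmetric and unimodal about $1/r$, is supported in $(1/(2u),1/u)$, and satisfies $\kappa\le Cu\log u$. Define $\psi$ by $\widehat\psi(\xi)=\kappa(-\xi)$. Corollary~\ref{cor:count} applies, and we keep the notation $s,e_t,\varepsilon_t$ of its proof. We shall show that
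\begin{equation}\label{eq:two}
\bigl|\E\bigl[e^{2\pi i\oS_s}\,(\oS_\psi)^r\bigr]\bigr|\ge u^{-5},\qquad\E\bigl[e^{2\pi i\varepsilon_0}G(\psi)^r\bigr]=0 .
\end{equation}
Note first that \eqref{eq:poisson} and the remark after \eqref{eq:jack} give, for all integers $l\ge1$,
\begin{equation}\label{eq:mom}
\E|\oS_\psi|^{2l}\le\limsup_{n\to\infty}\E|\oS_\psi(X_n)|^{2l}\le\E|G(\psi)|^{2l}\le l!\,(C\log u)^l .
\end{equation}

Put $a=e^{-2\pi y/n}$ and $P(w)=n^{-1}\sum_k\kappa(k/n)w^k$. Then $\oS_\psi(X_n)=\sum_jP(\overline{z_j})$. Summing logarithmic series, we also have
\[
\exp\Bigl(\frac{2\pi i}n\sum_{k\ne0}\widehat s(k/n)p_k\Bigr)=\prod_j\frac{a-z_j}{1-az_j}.
\]
Since $\E|p_k|^2\le n$, approximation of $\widehat s$ in $L_2$ by smooth compactly supported functions shows that this product converges in law to $e^{2\pi i\oS_s}$, jointly with $\oS_\psi(X_n)$. By Proposition~\ref{prop:blaschke} and \eqref{eq:mom},
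\[
\E\bigl[e^{2\pi i\oS_s}(\oS_\psi)^r\bigr]=\int e^{-2\pi y|\xi-1|}\,(\kappa_0\delta_0-\kappa)^{*r}(d\xi),
\]
where $\kappa_0=\int e^{-2\pi y\xi}\kappa(\xi)\,d\xi\le e^{-\pi u^3}$. The density $\kappa^{*r}$ is symmetric and unimodal about $1$ and is supported in $[0,2]$. It therefore gives mass at least $1/y$ to $[1-1/y,1+1/y]$. The modulus of the integral is thus at least $e^{-2\pi}/y-((1+\kappa_0)^r-1)$, which proves the first part of \eqref{eq:two}.

For a positive integer $t$, Corollary~\ref{cor:count} gives $e^{2\pi i\varepsilon_t}=e^{2\pi i\varepsilon_0}e^{-2\pi iG(\phi_t)}$. (Integrality is used in a similar way in \cite{AGL}.) By stationarity,
\[
\E\bigl[e^{2\pi i\varepsilon_0}G(\psi)^r\bigr]=\E\bigl[e^{2\pi i\varepsilon_0}Z_t\bigr],\qquad Z_t=e^{-2\pi iG(\phi_t)}G(\psi(\,\cdot-t))^r .
\]
As $|t-t'|\to\infty$, the variance of $G(\phi_t-\phi_{t'})$ tends to infinity, while its covariances with all translates of $G(\psi)$ stay bounded. Completing the square in the Gaussian integral, we see that $\E Z_t\overline{Z_{t'}}$ is a bounded quantity times $\exp(-2\pi^2\E\, G(\phi_t-\phi_{t'})^2)$, and so tends to zero. Hence the Ces\`aro means of $Z_t$ tend to zero in $L_2$, which proves the second part of \eqref{eq:two}.

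Subtract the two expectations in \eqref{eq:two} and recall that $\varepsilon_0=\oS_s-e_0$. The Cauchy--Schwarz inequality and \eqref{eq:mom} give
\[
u^{-5}\le\Lambda\bigl(2r\|\Delta(\psi)\|_2+2\pi\|e_0\|_2\bigr),
\]
where
\[
\Lambda^2=r!\,(C\log u)^r=\exp\bigl(u\log u+O(u\log\log u)\bigr).
\]
Split the integral $\|e_0\|_2^2=\int(2\pi\xi)^{-2}e^{-4\pi y|\xi|}d\nu$ at $|\xi|=u^{-2}$. The assumption on $\omega$ controls the inner part, and the exponential factor controls the outer part. We get $\|e_0\|_2^2\le e^{-u^2/2}$ for large $u$, so this term is negligible. Since $\|\Delta(\psi)\|_2^2\le(Cu\log u)^2\omega(u)$, the lower bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holom}]
For any fixed $\delta_1<\delta$ we have $\widehat f(\xi)=O(e^{-2\pi\delta_1|\xi|})$. Put $A=4\pi\delta_1R$. By Theorem~\ref{thm:sine}(1),
\[
\|\Delta(f_R)\|_2^2=O(R^2)\Bigl(e^{-A/4}+\sum_{u\ge3}e^{-A/(u+1)}(C/u)^u\Bigr).
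\]
The terms with $u\le\sqrt A/\log A$ or $u\ge A$ are negligible. For the others, $\log(u/C)\ge(1/2-o(1))\log A$, and the inequality between the arithmetic and geometric means bounds each of them by $\exp(-(1-o(1))\sqrt{2A\log A})$. Taking $\delta_1$ close to $\delta$ gives the $L_2$-bound for every $\theta<1$. The function $zf'(z)$ satisfies the same assumptions as $f$. The almost sure bound therefore follows from \eqref{eq:sup} on unit intervals and the Borel--Cantelli lemma.

For $f(x)=1/\cosh(\pi x/2\delta)$ we have $\widehat f(\xi)=2\delta/\cosh(2\pi\delta\xi)$. Under any stationary coupling, then,
\[
\|\Delta(f_R)\|_2^2\ge4\delta^2R^2e^{-4\pi\delta R/u}\,\omega(u).
\]
Take $4\pi\delta R=u^2\log u$. If the $L_2$-bound held with some $\theta>1$, we would obtain $\omega(u)\le\exp(-(2\theta-1+o(1))u\log u)$. This contradicts Theorem~\ref{thm:sine}(2).
\end{proof}

For finite ensembles, couplings with Gaussian fields were constructed by R.~Chhaibi and J.~Najnudel \cite{CN} in the circular case, and by G.~Lambert and E.~Paquette \cite{LP} in the Gaussian case. Stein's method was applied to finite $\beta$-ensembles in \cite{Webb,LLW,AHMP}, and the upper bound in Theorem~\ref{thm:KS} follows the same scheme. Superexponential convergence of traces of unitary matrices was proved by K.~Johansson \cite{Johansson97}, sharpened in \cite{CJL}, and extended to $m\ll\sqrt n$ traces by K.~Johansson and G.~Lambert \cite{JL}. A coupling on the whole line requires $m$ proportional to $n$, as in Proposition~\ref{prop:entropy}.

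\end{document}
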